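# A lateral inhibition neural network that self-organises into columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what Kohonen's learning rule does when the neurons that learn are picked by lateral inhibition. The network is a lattice of binary neurons of side $N$. A cubic bubble of side $k$ settles at a local maximum of its total input, which is a global maximum with probability bounded below. The learning rate is constant, and the stimuli are independent with a bounded density of full support on a cube. If the lattice is a chain, or the stimuli have dimension at least two, the weights almost surely collapse into columns of identical neurons. For a chain with scalar stimuli and $N>2k$, the columns become ordered almost surely from every initial state if and only if $k$ does not divide $N$. If $k$ divides $N$, the stimuli have dimension at least two and the maximum is always global, then adjacent columns are in the long run no closer in weight than distant ones.

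Kohonen's algorithm [2] finds the neuron that matches a stimulus best and moves the weights in a fixed neighbourhood of it towards the stimulus. Its use as a model of cortex rests on two beliefs: that lateral inhibition can produce such a neighbourhood, and that the resulting network learns as the algorithm does. Krekelberg and Kok [1] studied the first, building on Amari's neural fields [3, 4]. They ended by asking about the second: how does lateral inhibition affect ordering, and is there an ordering proof like those in [5, 6]?

For the algorithm itself, a chain with scalar stimuli and a constant learning rate orders almost surely [5, 6, 7]; see the survey [8]. For networks with lateral inhibition, the known results concern equilibria. Takeuchi and Amari [9] showed that the smooth map can be unstable and found columnar structures in its place. Bressloff [10] extended this analysis, and [11] gives Lyapunov conditions for stability. Selecting the neighbourhood with the largest total input is also the rule of Luttrell [12] and Heskes [13], under which learning has an energy function. As far as we know, no theorem describes the arrangement that these processes reach from an arbitrary initial state.

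In this paper we prove such a theorem for binary neurons on a lattice, with cubic bubbles and a constant learning rate. As in [5, 7], we look for sequences of stimuli that steer the weights. There are two new difficulties. Presenting a neuron's own weight need not activate that neuron, and the final states are approached but need not be reached.

The neurons are the points of $\{1,\dots,N\}^D$. Neuron $i$ has a weight $m_i\in[0,1]^d$, and $m=(m_i)$ is called a *state*. A stimulus $\xi\in[0,1]^d$ gives this neuron the input $s_i=-\kappa|\xi-m_i|^2$. With lateral weights $w$ and bias $h$, a set $A$ of active neurons has the Hopfield energy [14]

$$E(A)=-\sum_{\{i,j\}\subset A}w(i-j)-\sum_{i\in A}(h+s_i).$$

Fix $2\le k<N$. A *bubble* is a cube $B_c=\{i: c_j<i_j\le c_j+k \text{ for all } j\}$, where $c\in\{0,\dots,N-k\}^D$. The *cost* of a set $B$ is

$$C_B(\xi,m)=\sum_{i\in B}|\xi-m_i|^2,$$

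and a bubble of least cost is called *best*.

**Lemma 1** *Let $\beta=1-1/(3D)$. Let $w=1-\beta$ between nearest neighbours and $w=-\beta$ otherwise. There is a bias $h$ such that, for small $\kappa>0$ and all $\xi,m$, the sets of least energy are exactly the best bubbles.*

**Proof** First let $\kappa=0$ and $|A|=a\ge1$. The number of neighbouring pairs in $A$ is at most $\sum_j(a-|\pi_jA|)$, where $\pi_j$ deletes coordinate $j$. The Loomis–Whitney inequality [15] states that $\prod_j|\pi_jA|\ge a^{D-1}$, and equality is known to hold only for product sets. With the inequality of the means this gives

$$E(A)\ge f(a)=\tfrac12\beta a(a-1)-Da+Da^{1-1/D}-ha.$$

For $a=k^D$ equality holds exactly for cubes. The function $f$ is strictly convex on $[1,\infty)$. Choose $h$ with $f'(k^D)=0$. Then $f(k^D)=k^{D-1}-\frac12\beta k^{2D}<0=E(\emptyset)$, so the minima are the bubbles. For small $\kappa$ the input only decides between these. $\square$

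We do not require the network to find a global minimum every time. A bubble is *stable* if no bubble obtained from it by a unit shift has lower cost, and *strictly stable* if all of these have higher cost. This is the lattice form of the equilibrium condition in [4, 1], by which an active region comes to rest around a maximum, with equal inputs at its two ends.

Fix $0<\varepsilon<1$. The *step* $T_{B,\xi}$ replaces $m_i$ by $m_i+\varepsilon(\xi-m_i)$ for $i\in B$ and leaves the other weights unchanged.

**Definition 2** *A lateral inhibition map is a process $m(t+1)=T_{B_t,\xi_t}m(t)$ with the following properties. The stimulus $\xi_t$ is independent of the past $\mathcal F_t$ and has a fixed bounded density with support $[0,1]^d$. The bubble $B_t$ is stable for $(\xi_t,m(t))$. Given $\mathcal F_t$ and $\xi_t$, it is a best bubble with probability at least a constant $p>0$.*

Otherwise the choice of $B_t$ is arbitrary. The case $p=1$ describes the ground states in Lemma 1, and is the Luttrell–Heskes rule with a box neighbourhood.

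Put $n=\lfloor N/k\rfloor$. Cut each axis between the positions $a$ and $a+1$ whenever $a\equiv0$ or $a\equiv N \pmod k$. The resulting boxes are the *columns*. There are $n^D$ of them if $k\mid N$, and $(2n+1)^D$ otherwise. A state is *columnar* if it is constant on each column. The bubble $B_c$ is *aligned* if each $c_j$ is congruent to $0$ or $N$, in which case it is a union of columns. It is a *tile* if each $c_j$ is congruent to $0$.

We first reduce the steering problem to a deterministic one. Throughout we use that the best bubbles for pairs close to $(\xi,m)$ are among those for $(\xi,m)$.

**Definition 3** *A trap is a non-empty compact set $X$ of states such that for all $m\in X$ and all $\xi$ some best bubble $B$ has $T_{B,\xi}m\in X$.*

**Lemma 4** *Let $U$ be an open set of states that meets every trap. There are $\ell$ and $q>0$ such that, at any time and whatever the past, the map visits $U$ within $\ell$ steps with probability at least $q$.*

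**Proof** Put $U_0=U$. Let $U_{r+1}$ consist of $U_r$ and the states $m$ for which some $\xi$ has $T_{B,\xi}m\in U_r$ for all best $B$. This condition is open in $(\xi,m)$, so every $U_r$ is open. If the complement of $\bigcup_rU_r$ were non-empty, it would be a trap disjoint from $U$. By compactness some $U_\ell$ therefore contains all states.

A non-empty open set of stimuli has positive probability, and a best bubble is chosen with probability at least $p$. By induction on $r$, each point of $U_r$ has a neighbourhood from which $U$ is visited within $r$ steps with probability bounded below. Compactness gives $q$. $\square$

Let $m[B\leftarrow\xi]$ be the state obtained by setting all weights in $B$ equal to $\xi$. We call this *painting* $B$.

**Lemma 5** *Let $X$ be a trap and $m\in X$.*

*(a) For every $\xi$ there is a best bubble $B$ such that all iterates $T_{B,\xi}^rm$ and their limit $m[B\leftarrow\xi]$ lie in $X$.*

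*(b) Let $v(s)$, $0\le s\le1$, be a path of stimuli with $m=v(0)$ on a bubble $B$. Suppose that for each $s$, $B$ is the only bubble on which $m[B\leftarrow v(s)]$ is identically $v(s)$. Then $m[B\leftarrow v(1)]$ lies in $X$. It arises by finitely many paintings in which $B$ is the only best bubble.*

*(c) A state that arises from $m$ by finitely many paintings of $B$, each time the only best bubble, is a limit of states of $X$ that arise from $m$ by steps with $B$ alone.*

**Proof** (a) Present $\xi$ repeatedly while staying in $X$, and let $B$ be the first bubble used. If $B'$ is best for $T^r_{B,\xi}m$, where $r\ge1$, then the costs at $(\xi,m)$ satisfy

$$C_{B'\setminus B}\le(1-\varepsilon)^{2r}C_{B\setminus B'}\le(1-\varepsilon)^{2r}C_{B'\setminus B}.$$

Both costs vanish, so a step with $B'$ has the same effect as a step with $B$.

(b) At $(v(s),m[B\leftarrow v(s)])$ only $B$ has cost zero. By compactness $B$ is the only best bubble at $(v(s'),m[B\leftarrow v(s)])$ whenever $|s'-s|$ is small enough. Apply (a) along a fine subdivision.

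(c) Use induction on the number of paintings, (a), and the fact that being the only best bubble is an open condition. $\square$

We call the operation in (b) *dragging* $B$. The next lemma shows that every neuron can be made to learn. Write $\mathbf 1=(1,\dots,1)\in\mathbb R^d$.

**Lemma 6** *Let $\mathcal B$ be a non-empty family of bubbles with union $W$, and let $0<\rho\le1$. Let $Y$ be a non-empty compact set of states whose weights on $W$ lie in $[0,\rho]^d$. Suppose that for all $m\in Y$ and $\xi\in[0,\rho]^d$ some $B$ of least cost in $\mathcal B$ has $m[B\leftarrow\xi]\in Y$. Then $Y$ contains a state equal to $0$ on $W$ and a state equal to $\rho\mathbf 1$ on $W$.*

**Proof** List the numbers $\|m_i\|_\infty$, $i\in W$, in decreasing order, and choose $m\in Y$ with the lexicographically least list. Painting with $0$ cannot lower the list, so $m$ vanishes on some $Z\in\mathcal B$.

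Assume that $m$ does not vanish on $W$. Then $Z$ has least cost in $\mathcal B$ at $\alpha\mathbf 1$ for small $\alpha$, but not for $\alpha=\rho$. Let $a>0$ be the infimum of the $\alpha$ for which it does not. At $a\mathbf 1$ it still has least cost. Take such an $\alpha\in(a,2a)$ close to $a$, and let $B$ be the bubble that the hypothesis gives for $\alpha\mathbf 1$. Then $m$ does not vanish on $B$, and $C_B=C_Z$ at $a\mathbf 1$. Hence some non-zero weight $m_i$ in $B$ has $|m_i-a\mathbf 1|\ge|a\mathbf 1|$, that is, $|m_i|^2\ge2a\|m_i\|_1$. It follows that $\|m_i\|_\infty\ge2a>\alpha$. Painting $B$ with $\alpha\mathbf 1$ therefore lowers the list, which is impossible.

The second state is obtained by the reflection $\xi\mapsto\rho\mathbf 1-\xi$. $\square$

In particular every trap contains the constant state $0$. Applying the lemma to the states of the trap with weights in $[0,\rho]^d$, we see that it contains every constant state $\rho\mathbf 1$.

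We can now show that columns attract. Two bubbles are *rivals* if they differ by a unit shift, or if $k\mid N$ and they are different tiles. For rivals $B,B'$, an aligned bubble meets at most one of $B\setminus B'$ and $B'\setminus B$. In the first case these sets are faces at distance $k$, and in the second every aligned bubble is a tile. A state $x$ is *regular* if it is columnar and $\sum_{i\in B}x_i\ne\sum_{i\in B'}x_i$ for all rivals.

**Lemma 7** *For every regular state $x$ and $\theta>0$ there is $\delta>0$ with the following property. Suppose that $\max_i|m_i(\tau)-x_i|<\delta$ at a stopping time $\tau$. Put $x(\tau)=x$ and $x(t+1)=T_{B_t,\xi_t}x(t)$. Then almost surely $m(t)-x(t)\to0$ exponentially fast. With probability at least $1-\theta$, given $\mathcal F_\tau$, the following holds for all $t\ge\tau$:*

*(S) For all rivals, $C_B-C_{B'}$ has the same non-zero sign at $(\xi_t,m(t))$ and at $(\xi_t,x(t))$.*

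*As long as (S) holds, $B_t$ is aligned and strictly stable for $x(t)$, and $x(t+1)$ is columnar.*

**Proof** We start with the last claim. Let $x(t)$ be columnar. By (S), $B_t=B_c$ is strictly stable for $x(t)$. If some $c_j$ were congruent to neither $0$ nor $N$, both unit shifts along axis $j$ would exist, and they would change the cost by opposite amounts. This contradicts strict stability. So $B_t$ is aligned and $x(t+1)$ is columnar.

Take $\tau=0$ and put $e(t)=\max_i|m_i(t)-x_i(t)|$. Each activation of neuron $i$ multiplies $m_i-x_i$ by $1-\varepsilon$. By Lemmas 4 and 6, in a period of fixed length and with probability bounded below, the map comes close to the constant state $0$ and then to the constant state $\mathbf 1$. Every neuron is active during such a period. Hence

$$\mathbb E\,e(t)=O(\delta\lambda^{2t})$$

for some $0<\lambda<1$. Here and below the constants do not depend on $\delta$ or $t$. In particular $\sum_t\lambda^{-t}e(t)$ is almost surely finite.

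Let $\sigma$ be the first time at which (S) fails, and put $r_t=\sqrt\delta\,\lambda^t$. For each pair of rivals put

$$\Delta(t)=\sum_{i\in B}x_i(t)-\sum_{i\in B'}x_i(t).$$

For small $\delta$ all $|\Delta(0)|$ exceed $r_0$. A step with a given aligned bubble either leaves $\Delta$ unchanged, or turns it into $\alpha\xi$ plus a vector known beforehand, where $\alpha$ is a scalar with $|\alpha|\ge\varepsilon$. The density is bounded and there are finitely many bubbles. So the probability that $t\le\sigma$ and $t$ is the first time with some $|\Delta(t)|<r_t$ is $O(r_t)$.

At $x(t)$ the difference $C_B-C_{B'}$ is affine in $\xi$ with gradient $-2\Delta(t)$. Its value at $m(t)$ differs from this by $O(e(t))$. If all $|\Delta(t)|\ge r_t$, then (S) can fail only when $\xi_t$ lies in one of finitely many slabs of width $O(e(t)/r_t)$. Altogether

$$\Pr(\sigma<\infty)\le\sum_tO\big(r_t+\mathbb E\,e(t)/r_t\big)=O(\sqrt\delta).\qquad\square$$

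It remains to find regular states in every trap. For $d\ge2$ a bubble can be dragged around any obstacle.

**Lemma 8** *If $d\ge2$, every trap contains every state that is constant on each tile and zero outside the tiles. Almost all of these states are regular.*

**Proof** List the tiles lexicographically as $A_1,A_2,\dots$. We show by induction on $r$ that a trap $X$ contains each state with values $v_1,\dots,v_r$ on the first $r$ tiles and zero elsewhere. Lemma 6 gives the case $r=0$.

For the step to $r+1$ we may take $v_1,\dots,v_{r+1}$ distinct and non-zero, because $X$ is closed. Let $\mathcal B$ be the family of bubbles disjoint from $A_1,\dots,A_r$, and let $i$ be the lowest corner of $A_{r+1}$. Any other bubble containing $i$ has its own lowest corner in an earlier tile. So $A_{r+1}$ is the only member of $\mathcal B$ that contains $i$.

Let $Y$ be the set of states in $X$ with the values $v_1,\dots,v_r$ on the first $r$ tiles, all other weights in $[0,\rho]^d$, and $m_i=0$. It is compact and non-empty. For small $\rho$, all best bubbles for $m\in Y$ and $\xi\in[0,\rho]^d$ belong to $\mathcal B$. The second conclusion of Lemma 6 fails for $Y$. Hence there are such $m$ and $\xi$ for which no best bubble $B$ has $m[B\leftarrow\xi]\in Y$. This condition is open in $\xi$, so we may take $\xi$ different from all weights of $m$.

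The painting given by Lemma 5(a) stays in $X$ but leaves $Y$. It must change $m_i$, so it paints $A_{r+1}$. Since $d\ge2$, we can drag $A_{r+1}$ to $v_{r+1}$ along a path that avoids all other weights. Letting $\rho\to0$ completes the induction.

If $B'$ is $B$ shifted in a positive direction, the tile containing the lowest corner of $B$ has more neurons in $B$ than in $B'$. Thus for all rivals the difference of the weight sums is a non-zero linear function of the tile values. $\square$

For scalar stimuli the obstacles cannot be avoided. In the next two lemmas $D=d=1$. A state is *ordered* if it is monotone and no $k+1$ consecutive weights are equal. It has a *jump* at $c$ if $m_c\ne m_{c+1}$.

**Lemma 9** *In an ordered state a strictly stable bubble is the only best one, and a step or painting with it gives an ordered state. A trap that contains an ordered state also contains a columnar state with strictly monotone column values.*

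**Proof** Let $m$ be increasing. Put $\mu_c=(m_c+m_{c+k})/2$ for $1\le c\le N-k$, and put $\mu_0=-\infty$, $\mu_{N-k+1}=\infty$. This sequence is non-decreasing, and

$$C_{B_c}-C_{B_{c-1}}=(\xi-m_{c+k})^2-(\xi-m_c)^2=2(m_{c+k}-m_c)(\mu_c-\xi).\tag{1}$$

So $B_c$ is strictly stable exactly when $\mu_c<\xi<\mu_{c+1}$, and it is then the only best bubble. Such a $\xi$ lies strictly above the weights to the left of $B_c$ and strictly below those to its right. A step or painting therefore gives an ordered state with jumps at the edges of $B_c$. A step destroys no jump.

A suitable $\xi\in[0,1]$ exists whenever one edge of $B_c$ is a jump or an end of the chain. We can thus paint the tiles from left to right, and then paint $B_{N-k}$. The result is columnar. Steps with $B_{(n-1)k}$ and then with $B_{N-2k},B_{N-3k},\dots$ create the missing jumps. $\square$

**Lemma 10** *Every trap contains an ordered state, or else $k\mid N$ and it contains a columnar state with distinct column values.*

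**Proof** A bubble is *flat* if its weights are equal. A *run* is a maximal interval of equal weights, and it is *short* if it has fewer than $k$ neurons. Let $X$ be a trap.

*Step 1: removing flat bubbles.* The trap contains the constant state $\frac12$. Choose $m\in X\cap(0,1)^N$ with as many different weights as possible. Say that $B$ *splits* $m$ if $m_i=m_j$ for some $i\in B$ and $j\notin B$. Then

$$\text{for no } \xi\in(0,1) \text{ do all best bubbles split } m.\tag{2}$$

Otherwise the same would hold for nearby stimuli, and for all but finitely many of these a step would increase the number of different weights.

Applying (2) to the value of a flat bubble shows that no other neuron has that value. So the flat bubbles are disjoint and have distinct values. If they cover the chain, we have the second alternative.

Suppose that there are flat bubbles but that they do not cover the chain. Consider the pairs formed by a flat bubble, of value $v$, and an adjacent neuron, of value $b$, that lies in no flat bubble. Take a pair with least $|b-v|$, say with $v<b$. For small $\eta$, drag all flat bubbles with values in $[v,b)$ to distinct values in $(b-\eta,b-\eta+\eta^2)$. Take the highest first and keep their order. By minimality no adjacent neuron obstructs this. The number of different weights is unchanged, so (2) still holds.

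Now take $\xi=b$. Shifting the chosen bubble onto its neighbour gives a cost below $(k-1)\eta^2$. A bubble of dragged neurons costs at least $k(\eta-\eta^2)^2$, which is more. So does a bubble containing a neuron that is neither dragged nor of value $b$. No flat bubble has value $b$. Every best bubble therefore contains both a neuron of value $b$ and a dragged neuron, and so splits the state. This contradicts (2). We may thus assume that $m$ has no flat bubble.

*Step 2: slopes.* Call a state in $(0,1)^N$ *simple* if one run is a bubble, the other runs are short, and the values $y_1,\dots,y_s$ of the short runs, read from left to right, satisfy $y_j\ne y_{j+1}$.

Paint a bubble $B$ of $m$ with a new value in $(0,1)$, using Lemma 5(a). The result is simple unless the two neighbours of $B$ have the same value $a$. In that case drag $B$ to a new value $v$ close to $a$, and paint with a new value still closer to $a$. Here $B$ is beaten by its unit shifts, and bubbles disjoint from $B$ have costs bounded below. So the painted bubble overlaps $B$ without being equal to it. Exactly one of its neighbours has value $v$, and the state is simple.

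A *rising slope* of a simple state is a non-empty range of short runs with two properties:

- $y_l<\dots<y_r$, while $y_{l-1}>y_l$ and $y_{r+1}<y_r$ whenever these runs exist;
- together with the flat bubble, the runs form an interval on which the weights are non-decreasing.

A *falling slope* is the mirror image. Every simple state has a slope. If the value of the flat bubble lies between those of its neighbours, take the maximal monotone range containing both. Otherwise start from the adjacent run closest in value, and continue away from the bubble as long as the weights stay monotone.

Choose a simple state in $X$ and a slope with as many runs as possible. If the slope contains all short runs, the state is ordered. Assume that it does not. The reflections $i\mapsto N+1-i$ and $\xi\mapsto1-\xi$ take traps to traps, so we may assume that the slope rises and that $r<s$. Put $b=y_{r+1}$. We will construct a slope with more runs.

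*Step 3: lowering the slope.* Let $\gamma>0$ be a lower bound for all $|y_j-y_{j+1}|$, $y_j$ and $1-y_j$, and put $\eta=\gamma/(4k)$. Suppose that the flat bubble $B$ directly precedes a run $R$ of the slope, of value $y$. By the definition of a slope, $B$ can be dragged to $y-u$ for any $0<u\le\eta$. Now present $\xi=y+\eta$.

Bubbles inside $B\cup R$ cost at most $4k\eta^2\le\gamma^2/8$. Any other bubble contains a neighbour of $B\cup R$, or parts of two consecutive short runs, and costs at least $\gamma^2/2$. The only best bubble is therefore the rightmost one in $B\cup R$. Painting it makes the run and the flat bubble change places. The run keeps its length and gets the value $y-u$, and the bubble gets the value $y+\eta$. The state is simple and the same runs form a slope. Since $X$ is closed, $u=0$ is allowed too. By symmetry the flat bubble can also pass a run of the slope from right to left without changing its value.

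By passing back and forth we can lower $y_l$, then $y_{l+1}$, and so on, to any positive values that are still increasing and have $y_r>b$. One $\gamma$ serves for the whole operation, so finitely many passes suffice. First put $y_l,\dots,y_{r-1}$ below $b$. Then lower $y_r$ to $b+\zeta$, with $\zeta>0$ arbitrarily small. Leave the flat bubble $B$ between the runs $r$ and $r+1$, and drag it to $b+3\zeta$.

*Step 4: extending the slope.* Let $J$ be the union of $B$ and these two runs. The neighbours of $J$ have weights different from $b$, and no bubble outside $J$ is flat. The weights outside $J$ do not depend on $\zeta$. So for small $\zeta$ all best bubbles lie in $J$, as long as the stimulus and the weights in $J$ are within $3\zeta$ of $b$. From now on we write $z$ for the value $b+z\zeta$.

Let $A$ be the leftmost bubble in $J$. Divide $J$ into the four non-empty intervals

$$J_1=A\setminus B,\qquad J_2=A\cap B,\qquad J_3=B\setminus A,\qquad J_4=J\setminus(A\cup B).$$

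Their weights are $(1,3,3,0)$. Shifting from $A$ to $B$ replaces neurons of $J_1$ by neurons of $J_3$. Further shifts replace neurons of $J_2$, and then of $J_3$, by neurons of $J_4$. This determines the best bubble in each of the following moves.

(i) At $\xi=\frac74$ the only best bubble is $A$. We can paint it and drag it to $0$, which gives $(0,0,3,0)$. By Lemma 5(c), steps with $A$ alone lead from $(1,3,3,0)$ to states $(u_1,u_2,3,0)$ in $X$ with $u_1,u_2$ arbitrarily close to $0$. Since $\varepsilon<1$, we have $u_1<u_2$. In such a state $A$ is the only best bubble for all $\xi$ in a fixed neighbourhood of $0$. One more step, with $\xi=-(1-\varepsilon)(u_1+u_2)/(2\varepsilon)$, gives $(-u,u,3,0)$ with a small $u>0$.

(ii) At $\xi=3$ the only best bubble is now $B$. Paint it and drag it towards $0$. In the limit we obtain $(-u,0,0,0)$.

(iii) At $\xi=-u$ the only best bubble is $A$. One step gives $(-u,-\varepsilon u,0,0)$.

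(iv) Take $-u/2<\xi<-\varepsilon u/2$. Then $\xi$ is closer to the weight of $J_3$ than to that of $J_1$, and closer to the weight of $J_2$ than to that of $J_4$. The only best bubble is $B$, and painting it gives $(-u,\xi,\xi,0)$.

The last state lies in $X$ and is simple. The runs $l,\dots,r+1$ belong to one rising slope, which contradicts our choice. $\square$

These lemmas combine into the main result.

**Theorem 11** *Consider a lateral inhibition map with $D=1$ or $d\ge2$, started in any state. Almost surely, only aligned bubbles are active from some time on, and the differences between the weights within each column tend to zero exponentially fast. Moreover:*

*(a) Let $D=d=1$ and $k\nmid N$. Almost surely, from some time on, all weights in each column lie below all weights in the next column, or the same holds with "above". From that time on, in each residue class modulo $k$, the neuron closest to the stimulus is the only one that learns.*

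*(b) Let $D=d=1$ and $k\mid N$, and prescribe any $n-1$ signs. There is a non-empty open set of initial states from which, with probability at least $\frac12$, the difference $m_{i+k}(t)-m_i(t)$ has the $j$-th sign for all $t$, all $j<n$ and all $i$ in column $j$. In particular, ordering can fail for ever if $N\ge3k$.*

*(c) Let $d\ge2$, $k\mid N$ and $p=1$. For neurons $i,j$ in different columns, the upper and lower limits of*

$$\frac1t\sum_{s<t}|m_i(s)-m_j(s)|$$

*are almost surely positive constants. These constants depend neither on the initial state nor on $i$ and $j$.*

**Proof** Call the regular states *targets*. In case (a), use as targets only the columnar states with strictly monotone column values, which are regular. By Lemmas 8, 9 and 10 every trap contains a target. Around each target take the ball of Lemma 7 with $\theta=\frac12$. In case (a), make its radius less than half the smallest jump. The union $U$ of these balls is open, and countably many of them cover it.

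By Lemma 4 the map almost surely enters $U$. From then on (S) holds for ever with probability at least $\frac12$. If it fails, we wait for the next visit to $U$ and try again. Almost surely some attempt succeeds, and Lemma 7 gives the first assertion.

(a) Let the target of the successful attempt be increasing. By Lemma 9, $x(t)$ stays ordered and increasing. The columns of $m$ are ordered at the start of the attempt. Suppose that they are ordered at time $t$, and let $B_t=B_c$. By (1), $\xi_t$ is closer to $x_i(t)$ than to $x_{i+k}(t)$ for $i>c$, and the reverse holds for $i\le c$. By (S) the same is true for $m(t)$. So $B_c$ contains precisely the closest neuron of each residue class. Since $m_i(t)<m_{i+k}(t)$, it also follows that $\xi_t$ lies above all weights to the left of $B_c$ and below all weights to its right. The step therefore preserves the order of the columns.

(b) Take a columnar state $x$ with distinct column values that rise and fall as prescribed. It is regular. Start so close to $x$ that the signs agree and that, by Lemma 7, (S) holds for ever with probability at least $\frac12$. Then $B_t$ is a tile, and in $x(t)$ its value is closer to $\xi_t$ than the values of the adjacent tiles. By (S), $m_i(t)$ is closer to $\xi_t$ than $m_{i\pm k}(t)$ for every $i\in B_t$. So $m_i$ cannot reach or cross $m_{i\pm k}$.

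(c) Fix a regular state $x$. Let $z(t)$ be the process started in $x$ in which only the tile closest to the stimulus learns. Let $L$ be the upper limit in the statement, and let $F(a)$ be the probability that the corresponding upper limit for $z$ exceeds $a$.

By Lemmas 4 and 8, after any time $r$ the map almost surely enters the ball around $x$ given by Lemma 7 with $\theta=1/r$. Since $p=1$ and all tiles are rivals, (S) forces $x(t)$ to follow the rule of $z$. Hence

$$|\Pr(L>a\mid\mathcal F_r)-F(a)|\le1/r.$$

By Lévy's zero–one law the indicator of $\{L>a\}$ equals $F(a)$ almost surely. So $L$ is almost surely a constant, and it equals the upper limit for $z$ started in any regular state. Permuting the tile values of $x$ permutes those of $z(t)$, because ties have probability zero. The constant is therefore the same for all pairs of different columns.

The same argument applies to the lower limit. It is positive because, by Lemma 4 and the law of large numbers for martingales, the map spends a positive fraction of its time in any neighbourhood of $x$. $\square$

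For the lattice model this answers the ordering question of [1]. On a chain with scalar stimuli and $N>2k$, an ordering theorem holds exactly when $k$ does not divide $N$, and what it orders are columns. At most $2\lfloor N/k\rfloor+1$ different weights survive, however many neurons a bubble contains. The columns that [9] obtained from an instability here form almost surely from every initial state. The reduction to plain competitive learning in (a) agrees with Luttrell's finding [12] that his rule has the code vector density of an ordinary quantiser. The contrast between (b) and (c) parallels a result of Bouton and Pagès [16]: competitive learning preserves the order of its weights in dimension one, but is irreducible in higher dimensions.

Several cases remain open. We have not treated scalar stimuli on lattices with $D\ge2$, or decreasing learning rates, and the compactness argument gives no useful bound on the time at which the columns form. The proof also relies on binary activity and cubic bubbles. It would be interesting to know whether graded neurons or round bubbles restore a smooth map.
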